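# Bartlett Correctability and High-order Adjusted Empirical Likelihood for Long-memory Time Series Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical likelihood based on Whittle's score gives asymptotically valid confidence regions for ARFIMA models. Under long memory, the best available bound on the coverage error is $O(\log^3 n/n)$ after Bartlett correction, and it requires Gaussian data. We determine the distribution of the ordinary and adjusted statistics up to $O(n^{-2+\epsilon})$, allowing non-Gaussian innovations and an unknown innovation variance. Three conclusions follow. The coverage error under long memory has exact order $\log^4 n/n$, and the customary adjustment leaves its leading term unchanged. The statistic is Bartlett correctable if and only if the innovations have zero skewness and zero excess kurtosis, and this is also true of ARMA models. Finally, a data-driven level of adjustment gives coverage error $O(n^{-2+\epsilon})$ without knowledge of the innovation distribution.

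**Keywords**: Adjusted empirical likelihood; ARFIMA models; Bartlett correction; Coverage error; Edgeworth expansion; Periodogram.

## 1. Introduction

A main argument for the empirical likelihood (EL) of Owen (1988) is its accuracy. For independent data, DiCiccio, Hall and Romano (1991) proved that rescaling the statistic reduces the coverage error from $O(n^{-1})$ to $O(n^{-2})$. Chen, Variyath and Abraham (2008) introduced the adjusted empirical likelihood (AEL), which adds one pseudo-observation. Liu and Chen (2010) showed that a suitable level of adjustment has the same effect as the Bartlett correction.

Monti (1997) built an EL for time series from periodogram ordinates, and Nordman and Lahiri (2006) and Yau (2012) obtained chi-square limits under long memory. Nordman and Lahiri also raised the possibility of higher-order correct regions. Piyadi Gamage, Ning and Gupta (2016) proposed the AEL for ARFIMA models in order to improve coverage. Their theory is first order. In their simulations with 200 observations, every nominal 95% interval covers less than 93% of the time, whether adjusted, Bartlett corrected or neither.

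Chan and Liu (2010) studied the Bartlett correction under short memory. Chen, Chan and Yau (2016, 2020) reported that it extends to non-Gaussian short-memory series. For Gaussian long-memory series, Chan, Chen and Yau (2014) obtained errors $O(\log^6 n/n)$ before correction and $O(\log^3 n/n)$ after it. The Edgeworth expansions for long-memory estimators by Lieberman, Rousseau and Zucker (2003) and Andrews and Lieberman (2005) also assume Gaussian data. Faÿ (2010) treats non-Gaussian series, but expands the law of finitely many Fourier coefficients.

In this paper we find the coverage error of the EL and AEL, decide when a Bartlett correction removes it, and remove it in the remaining cases. Section 2 defines the statistics, Section 3 states the results, and Section 4 evaluates them for two models. Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Empirical Likelihood for ARFIMA Models

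We observe $Z_1,\dots,Z_T$ from the stationary process
$$Z_t=EZ_t+\sigma\sum_{m\ge0}L_m\varepsilon_{t-m},\qquad L(z)=\sum_{m\geq 0} L_mz^m=\frac{\Theta(z)}{\Phi(z)}(1-z)^{-d}, \tag{2.1}$$
where $\Phi(z)=1-\sum_1^p\phi_iz^i$ and $\Theta(z)=1+\sum_1^q\theta_iz^i$. The parameter is $\beta=(\phi',\theta',d)'$, of dimension $k$. We also allow the ARMA model, in which $d=0$ is omitted from $\beta$.

The spectral density is $g(\omega)=\sigma^2|L(e^{-\mathrm i\omega})|^2/2\pi$. Put $s(\omega)=\partial\log g(\omega)/\partial\beta$. We assume throughout:

**(C1)** $0\le d<1/2$, the polynomials $\Phi$ and $\Theta$ have no zeros in $|z|\le1$, and $\mathcal I=\pi^{-1}\int_0^\pi ss'\,d\omega$ is nonsingular.

**(C2)** The $\varepsilon_t$ are i.i.d. with mean 0, variance 1 and all moments finite. Their law dominates a positive multiple of Lebesgue measure on some interval.

Let $\gamma_r$ be the $r$th cumulant of $\varepsilon_t$, so that $\gamma_3$ is the skewness and $\gamma_4$ the excess kurtosis. For $1\le j\le n=\lfloor(T-1)/2\rfloor$, put $\omega_j=2\pi j/T$ and
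$$J_j=\frac{\sum_{t=1}^TZ_te^{-\mathrm it\omega_j}}{\sigma\sqrt T\,L(e^{-\mathrm i\omega_j})}=\sum_{t\in\mathbb Z}u_{jt}\varepsilon_t,\qquad X_j=|J_j|^2,\qquad Y_j=X_j-1 .$$
Thus $X_j$ is the periodogram divided by $g(\omega_j)$. The matrix $U=(u_{jt})$ depends only on $\beta$ and $T$.

Set $\iota=0$ if $\sigma$ is known and $\iota=1$ if it is not. A bar denotes an average over $j\le n$. With $s_j=s(\omega_j)$, define
$$\mathcal I_n=\frac1n\sum_j(s_j-\iota\bar s)(s_j-\iota\bar s)',\qquad h_j=\mathcal I_n^{-1/2}(s_j-\iota\bar s),\qquad \psi_j=h_j(Y_j-\iota\bar Y).$$
Up to a linear map, which does not affect the EL, $\sum\psi_j$ is Whittle's score when $\iota=0$. When $\iota=1$, it is the score with $\sigma^2$ concentrated out. We leave $\sigma^2$ out of $\beta$ because the joint statistic needs $\gamma_4=0$ even for a chi-square limit (Nordman and Lahiri, 2006, Section 6).

For a level $a_n\ge0$, put $\psi_{n+1}=-a_n\bar\psi$. In dual form, the AEL statistic is
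$$W^*(\beta)=2\sup_\xi\sum_{j=1}^{n+1}\log(1+\xi'\psi_j), \tag{2.2}$$
where all arguments of the logarithm must be positive. The choice $a_n=0$ gives the ordinary EL, and the customary choice is $\max(1,\frac12\log n)$. For $\iota=1$, the statistic does not depend on the value used for $\sigma$. Unless stated otherwise, $a_n$ is nonrandom and bounded by a power of $\log n$.

## 3. Accuracy of the Adjusted Empirical Likelihood

Letters $a,b,c,e$ index coordinates, and repeated indices are summed. For a sequence $(w_j)$, let $\widehat w(t)=2T^{-1}\sum_{j=1}^nw_j\cos(t\omega_j)$. Define
$$m_{abc}=\overline{h^ah^bh^c},\qquad \tau_{abc}=\sum_{t=0}^{T-1}\widehat{h^a}(t)\,\widehat{h^b}(t)\,\widehat{h^c}(t),$$
and define $m_{abce}$ and $\tau_{abce}$ in the same way with four factors. Let $H^a=2\operatorname{Re}\{U^*\operatorname{diag}(h^a)U\}$, so that $\sum_jh_j^aX_j=\frac12\varepsilon'H^a\varepsilon$. Put
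$$\nu_{ab,ce}=\sum_{t=0}^{T-1}\widehat{h^a}(t)\,\widehat{h^b}(t)\,\widehat{h^ch^e}(t)+\frac{\delta_{ce}}{4n}\sum_{s\in\mathbb Z}\sum_{t=1}^T\big(H^a_{ss}H^b_{st}+H^b_{ss}H^a_{st}\big), \tag{3.1}$$
$$\mu=\sum_jh_jEY_j,\qquad \Lambda=\sum_{j\ne l}h_j'h_l\,E(Y_jY_l).$$
Here $EY_j=(UU^*)_{jj}-1$ and
$$E(Y_jY_l)=EY_j\,EY_l+|(UU^*)_{jl}|^2+|(UU')_{jl}|^2+\gamma_4\sum_t|u_{jt}u_{lt}|^2. \tag{3.2}$$
The following coefficients are therefore known functions of $(\beta,\gamma_3,\gamma_4,T)$:
$$\begin{aligned}
b_1&=\Lambda+\tfrac92m_{aabb}-\tfrac43m_{abc}m_{abc}+\gamma_3^2\big(\tfrac43m_{abc}\tau_{abc}-2\nu_{ab,ab}\big)+\iota k\big(1+\tfrac12\gamma_4\big),\\
b_2&=\tfrac14\gamma_4^2\,\tau_{aabb}+\gamma_3^2\big(\mu_a\tau_{abb}+\tfrac23m_{abc}\tau_{abc}\big),\\
b_3&=\gamma_3^4\big(\tfrac14\tau_{aac}\tau_{bbc}+\tfrac16\tau_{abc}\tau_{abc}\big).
\end{aligned}$$
Let $F_k$ and $f_k$ be the $\chi^2_k$ distribution function and density, and set
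$$Q_n(x)=\frac1k\left[b_1+b_2\Big(\frac{x}{k+2}-1\Big)+b_3\Big(\frac{x^2}{(k+2)(k+4)}-\frac{2x}{k+2}+1\Big)\right].$$

**Theorem 1.** *At the true $\beta$, for every $\epsilon>0$ and uniformly in $x\ge0$,*
$$P\{W^*(\beta)\le x\}=F_k(x)-\frac{xf_k(x)}{n}\{Q_n(x)-2a_n\}+O(n^{-2+\epsilon}). \tag{3.3}$$
*Moreover $b_3=O(1)$, $b_2=O(\log^2n)$ and, with $\mathbf e_k$ the last coordinate vector,*
$$\mu=\frac{d\tan\pi d}{\pi}\,\mathcal I_n^{-1/2}\mathbf e_k\log^2n+O(\log n),\qquad b_1=\Big(\frac{d\tan\pi d}{\pi}\Big)^2(\mathcal I_n^{-1})_{kk}\log^4n+O(\log^3n). \tag{3.4}$$

Hence, if $d>0$ and $a_n=o(\log^4n)$, the region undercovers by an amount of exact order $\log^4n/n$. This includes the ordinary EL and the customary AEL.

A Bartlett correction rescales the statistic by one factor for all confidence levels. The best accuracy it can achieve is
$$\mathcal E_n=\inf_{c>0}\,\sup_{x\ge0}\big|P\{W^*(\beta)\le cx\}-F_k(x)\big| .$$

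**Theorem 2.** *We have $\mathcal E_n=o(n^{-1})$ if and only if $\gamma_3=\gamma_4=0$. More precisely:*

*(i) If $\gamma_3=\gamma_4=0$, the factor $c=1+(b_1/k-2a_n)/n$ gives error $O(n^{-2+\epsilon})$. If also $d>0$, the level $a_n=b_1/(2k)$ gives this error without rescaling.*

*(ii) Otherwise $\mathcal E_n\asymp(|b_2|+b_3)/n$ and $\liminf(|b_2|+b_3)>0$, for every admissible $a_n$.*

In case (ii) the correction has to depend on the confidence level, as in the Bartlett-type corrections of Cordeiro and Ferrari (1991). For each candidate $\beta$, form the residuals
$$\hat\varepsilon_t=2T^{-1/2}\operatorname{Re}\sum_{j=1}^nJ_je^{\mathrm it\omega_j},\qquad 1\le t\le T .$$
Let $\hat\gamma_3$ and $\hat\gamma_4$ be their sample skewness and excess kurtosis, which do not involve $\sigma$. Fix a critical value $x>0$, and let $\hat Q(\beta)$ be $Q_n(x)$ evaluated at $(\beta,\hat\gamma_3,\hat\gamma_4)$.

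**Theorem 3.** *Let $a_n$ be nonrandom as above, or let $a_n=\max\{1,\hat Q(\beta)/2\}$. For every $\epsilon>0$, the region*
$$\mathcal C=\Big\{\beta:\ W^*(\beta)\le x\Big(1+\frac{\hat Q(\beta)-2a_n}{n}\Big)\Big\}$$
*contains the true parameter with probability $F_k(x)+O(n^{-2+\epsilon})$.*

When $d>0$, we have $\hat Q>2$ at the true parameter with probability tending to one. The second choice of $a_n$ is then an AEL with the usual chi-square critical value.

## 4. Examples

### 4.1 ARFIMA(0,d,0) model

Here $s(\omega)=2\sum_{t\ge1}t^{-1}\cos t\omega$ and $\mathcal I=\pi^2/3$. Thus $\widehat h(t)\to\sqrt3/(\pi|t|)$ for $t\neq0$, which gives $\tau_{111}\to6\sqrt3\,\zeta(3)/\pi^3$ and $\tau_{1111}\to1/5$. For $d>0$,
$$b_1\sim\frac{3d^2\tan^2\pi d}{\pi^4}\log^4n,\qquad b_3\to\frac{45\zeta(3)^2}{\pi^6}\gamma_3^4 .$$
If $\gamma_3=0$, then $b_2\to\gamma_4^2/20$. Otherwise $b_2\sim18\zeta(3)\pi^{-5}\gamma_3^2\,d\tan(\pi d)\log^2n$.

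**Table 1.** Coverage errors for ARFIMA(0,d,0) with $d>0$. Entries without $O$ are exact orders.

| Method | $\gamma_3=\gamma_4=0$ | $\gamma_3=0,\ \gamma_4\ne0$ | $\gamma_3\ne0$ |
|---|---|---|---|
| EL, or AEL with $a_n=\frac12\log n$ | $\log^4n/n$ | $\log^4n/n$ | $\log^4n/n$ |
| Best Bartlett factor ($\mathcal E_n$) | $O(n^{-2+\epsilon})$ | $1/n$ | $\log^2n/n$ |
| Region of Theorem 3 | $O(n^{-2+\epsilon})$ | $O(n^{-2+\epsilon})$ | $O(n^{-2+\epsilon})$ |

### 4.2 AR(1) model

Here $\widehat h(t)\to\phi^{|t|-1}\sqrt{(1-\phi^2)/2}$ for $t\neq0$. Hence
$$b_3\to\frac{5(1-\phi^2)^3}{24(1-\phi^3)^2}\gamma_3^4,\qquad\text{and, if }\gamma_3=0,\qquad b_2\to\frac{1-\phi^2}{8(1+\phi^2)}\gamma_4^2 .$$
The Bartlett correction therefore fails even for this model when the innovations are centred exponential, Laplace or uniform.

## 5. Discussion

The coverage error has two sources that do not occur with independent data.

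The first is the bias of the lowest periodogram ordinates, studied by Hurvich and Beltrão (1993). It produces the $\log^4n$ term, which rescaling can remove.

The second is the weak dependence among the ordinates of a non-Gaussian series. It changes the third and fourth cumulants of the score, but not the empirical moments of the ordinates on which the EL relies. Dahlhaus and Janas (1996) met the third-cumulant effect in the frequency domain bootstrap. For the statistics (2.2), Theorem 2 shows that Bartlett correctability of the kind reported by Chen, Chan and Yau (2016, 2020) requires $\gamma_3=\gamma_4=0$. We have not compared their definitions and hypotheses with ours in detail.

Our results are asymptotic and hold at a fixed parameter, and we report no simulations. Condition (C2) excludes Student innovations, and we have not determined how many moments are needed.

## Appendix

Put $\delta=n^{-1/2}$. We write $\xi_n\prec c_n$ if $(E|\xi_n|^r)^{1/r}=O(n^\epsilon c_n)$ for all $r$ and all $\epsilon>0$, uniformly in any indices. An event holds *with high probability* if its complement has probability $O(n^{-K})$ for every $K$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_{tr}$.

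We use the following consequence of Burkholder's inequality. Linear forms and off-diagonal bilinear forms in centred i.i.d. vectors with all moments are $\prec$ the $\ell^2$ norm of their coefficients.

The ARMA coordinates of $s$ are smooth and integrate to zero. The $d$ coordinate is $-2\log\{2\sin(\omega/2)\}$, and $\prod_{j<T}2\sin(\pi j/T)=T$. It follows that $\mathcal I_n\to\mathcal I$ and
$$\max_j|h_j|=O(\log n),\qquad \sum_jh_j=O(\log n),\qquad \overline{|h|^r}=O(1),\qquad \overline{hh'}=I. \tag{A.1}$$

### A.1 Comparison with white noise

Let $z_j=e^{-\mathrm i\omega_j}$, $u^0_{jt}=T^{-1/2}z_j^t1\{1\le t\le T\}$ and $\Delta=U-U^0$.

**Lemma 1.** *We have $\sup|\Delta_{jt}|=O(\delta)$, $\|\Delta\|=O(1)$ and $\|\Delta\|_{tr}=O(\log n)$. Hence $\|\Delta\|_{HS}^2=O(\log n)$. Also*
$$EY_j=\frac{d\tan\pi d}{\pi j}+O\Big(j^{2d-2}+\frac{\log n}{n}\Big). \tag{A.2}$$

*Proof.* First let $\Phi=\Theta=1$. The case $d=0$ is trivial, so let $d>0$. Write $y=1-x$ and $c_d=\sin(\pi d)/\pi$, so that $L_m=c_d\int_0^1x^{m+d-1}y^{-d}dx$. Since $z_j^T=1$,
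$$\Delta_{jt}=\mathsf K_{j,1-t}1\{t\le0\}-\mathsf K_{j,T+1-t}1\{t\le T\},$$
where, for $r\ge1$,
$$\mathsf K_{jr}=\frac{z_j}{\sqrt T L(z_j)}\sum_{m\ge0}L_{r+m}z_j^m=\frac{c_dz_j}{\sqrt TL(z_j)}\int_0^1\frac{x^{r+d-1}y^{-d}}{1-xz_j}\,dx .$$
We have $|1-xz_j|\asymp y+\omega_j$ and $|L(z_j)|\asymp\omega_j^{-d}$. Thus $|\mathsf K_{jr}|\le CT^{-1/2}\min\{1,(r\omega_j)^{d-1}\}$. As $d<1/2$, this gives
$$\sum_r|\mathsf K_{jr}|r^{-1/2}\le Cj^{-1/2},\qquad \sum_j|\mathsf K_{jr}|j^{-1/2}\le Cr^{-1/2},$$
and Schur's test bounds $\|\mathsf K\|$. The integrand has rank one for each $x$, so
$$\|\mathsf K\|_{tr}\le C\int_0^1y^{-d}\,y^{-1/2}\,(y+1/T)^{d-1/2}dy=O(\log n).$$

With $\sigma=1$, the autocovariance at lag $m\geq0$ is $c_d\int_0^1x^{m+d-1}y^{-2d}dx$. Summing the geometric series in the expected periodogram gives
$$|L(z_j)|^2EY_j=-\frac{2c_d}{T}\int_0^1y^{-2d}(1-x^T)\operatorname{Re}\frac{x^dz_j}{(1-xz_j)^2}\,dx .$$
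The last fraction equals $(y+\mathrm i\omega_j)^{-2}+O\{(y+\omega_j)^{-1}\}$, and
$$\int_0^\infty y^{-2d}(y+\mathrm i\omega)^{-2}dy=(\mathrm i\omega)^{-1-2d}\frac{2\pi d}{\sin2\pi d}.$$
This gives the main term $2d\tan(\pi d)/(T\omega_j)$ of $EY_j$. The term containing $x^T$ contributes $O(j^{2d-2})$, and the other errors contribute $O(1/T)$.

In general, write $\Theta/\Phi=c(z)=\sum c_mz^m$, where the $c_m$ decay exponentially. Then $U=\operatorname{diag}\{c(z_j)\}^{-1}U^{\rm fr}\sum c_m\mathsf S^m$, where $U^{\rm fr}$ is the matrix just treated and $\mathsf S$ is the shift. The matrix $U^0\mathsf S^m-\operatorname{diag}(z_j^m)U^0$ has at most $2m$ nonzero columns, with entries $O(\delta)$. The three bounds on $\Delta$ follow.

Finally, $|c|^2$ is Lipschitz on the circle, and the Fejér kernel at $\lambda$, multiplied by $|\lambda|$, is at most $CT^{-1}\min(T,|\lambda|^{-1})$. So the factor $c$ changes $EY_j$ by $O(\log n/n)$. ∎

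### A.2 Cumulants

Let $E_0$ denote expectation when $X=Y+1$ is standard exponential. Put $A=\delta\sum h_jY_j$, which equals $\delta\sum_{j\le n}\psi_j$. The *auxiliary variables* are
$$\delta\sum_jw_j(Y_j^i-E_0Y^i),\qquad 1\le i\le5,$$
where $w_j$ is a product of at most five coordinates of $h_j$, possibly none. Let $\mathbf Z$ collect $A$ and these variables. We name four of them:
$$B^{ab}=\delta\sum h^a_jh^b_j(Y_j^2-1),\qquad B^{abc}=\delta\sum h^a_jh^b_jh^c_j(Y_j^3-2),$$
$$D=\delta\sum Y_j,\qquad D^{ab}=\delta\sum h^a_jh^b_jY_j .$$

The next lemma is a form of the graph-sum inequality of Mingo and Speicher (2012), and the proof follows their method.

**Lemma 2.** *Let a connected multigraph have no bridge. Give each vertex a finite index set and each edge $vw$ a matrix $M_{vw}$. If some vertex $*$ has a one-point index set, then*
$$\Big|\sum_{\mathbf i}\prod_{vw}M_{vw}(i_v,i_w)\Big|\le\prod_{vw}\|M_{vw}\| .$$

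*Proof.* Split each vertex $v$ into $v^-\to v^+$, joined by an identity matrix. Build the graph from $*$ by an ear decomposition, keeping a linear order with $*^-$ first and $*^+$ last. The ends $v,w$ of each new ear can be named so that $v^-<w^+$. Attach the ear from $v^-$ to $w^+$, and insert its split vertices in order between them.

Now every edge points forward, and every vertex other than $*^\pm$ has an input and an output. Such a vertex acts on basis tensors by
$$\mathbf e_{i_1}\otimes\dots\otimes\mathbf e_{i_r}\mapsto1\{i_1=\dots=i_r\}\,\mathbf e_{i_1}^{\otimes r'},$$
which is a contraction. The sum is a composition of these contractions and the edge matrices, each tensored with identities, between one-dimensional spaces. ∎

By the formula of Leonov and Shiryaev (1959), a joint cumulant of sums $\sum_jw_jX_j^i$ is a sum over connected *diagrams*. Each sum supplies a *frequency vertex* with index $j$ and weight $w_j$. It has $i$ legs carrying $U$ and $i$ legs carrying $\bar U$. The legs are partitioned into blocks of size at least two. A block of size $m$ is a *time vertex*, with index $t\in\mathbb Z$ and weight $\gamma_m$.

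The time sums converge absolutely, so Lemma 2 applies by truncation. Vertex weights can be absorbed into adjacent edges. A vertex coming from $A$ is called a *score vertex* and has *mass* 1. Auxiliary vertices have mass 2. A *score loop* is a score vertex with both legs in one block.

*Diagrams without a bridge.* Fixing one frequency index and using Lemma 2 shows that the value is $\prec n$. Replacing $U$ by $U^0$ changes the value by $\prec1$. To see this, replace one edge at a time and use the singular value decomposition of $\Delta$. An edge of rank one is a path through a one-point vertex, so Lemma 2 applies, and the singular values sum to $O(\log n)$.

*Diagrams with a bridge.* The maximal bridgeless components form a tree. For each leaf of this tree, sum over all its indices except that of the vertex at which its bridge starts. This gives a vector $v$, and a vector $v^0$ when $U^0$ is used. The preceding argument, with arbitrary weights of modulus one at that vertex, gives $\|v-v^0\|_1\prec1$. Shifting all time indices by one modulo $T$ determines the form of $v^0$:

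- If the bridge starts at a frequency vertex, then $v^0_j=z_j^{\pm1}v^0_j$, so $v^0=0$. The same argument shows that every diagram with a bridge vanishes for $U^0$.
- If it starts at a time vertex, then $v^0=c\,1_{[1,T]}$, with $c\prec1$ by Lemma 2. For a score loop, $c\prec1/n$ by (A.1).

In particular,
$$\sum_t|H^a_{tt}|\prec1. \tag{A.3}$$

Call a leaf *large* if its bridge starts at a time vertex and it is not a single score loop. Then $\|v\|_2\prec\sqrt n$ for large leaves, and $\|v\|_2\prec1$ for the others. Join all leaf vectors to a new one-point vertex. The resulting graph has no bridge, so a diagram with $\ell$ large leaves is $\prec n^{\ell/2}$.

Each large leaf has mass at least 2. Its bridge ends at a frequency vertex, which cannot lie in any large leaf. Consequently
$$\text{total mass}\ge2\ell+1. \tag{A.4}$$

**Lemma 3.** *Consider a joint cumulant of $r_1$ coordinates of $A$ and $r_2$ auxiliary variables, with $r=r_1+r_2\ge2$.*

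*(a) It is the sum of a regular part $\prec n^{1-r/2}$ and an irregular part $\prec\min(1,n^{r_2/2-2})$.*

*(b) Fix $\eta>0$. If the innovations are replaced by centred i.i.d. variables bounded by $2n^\eta$, then for large $n$ and all $r\le n^\eta$ its modulus is at most $n^{C\eta r}\max(n^{1-r/2},n^{-r_1/4})$. The constant $C$ does not depend on $\eta$.*

*Proof.* Call diagrams with $\ell\ge3$ irregular and all others regular. After normalization, an irregular diagram is $\prec n^{(\ell-r)/2}$. By (A.4), this exponent is at most $-r_1/4$. It is also at most $r_2/2-(\ell+1)/2$. This proves (a).

For (b), the factors hidden in these bounds are at most $(C\log n)^{Cr}$ times the product of the innovation cumulants. There are at most $10r$ legs and $(10r)^{10r}$ partitions. The $m$th innovation cumulant is at most $(Cmn^\eta)^m$ in modulus. All these factors together are at most $n^{C\eta r}$. ∎

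Define
$$\alpha_{abc}=2m_{abc},\quad \alpha_{abce}=9m_{abce},\quad \Gamma_{abc}=\gamma_3^2\tau_{abc},\quad S_{ab,ce}=2\gamma_4\delta_{ab}\delta_{ce}-m_{abce},\quad N=2\gamma_3^2\nu .$$

**Lemma 4.** *We have $E\mathbf Z\prec\delta$. Up to errors $\prec1/n$,*
$$\operatorname{Var}A=I,\quad \operatorname{cov}(A,D)=0,\quad \operatorname{Var}D=1+\tfrac12\gamma_4,\quad \operatorname{cov}(D,D^{ab})=(1+\tfrac12\gamma_4)\delta_{ab},$$
$$\operatorname{cov}(A^a,B^{bc})=\alpha_{abc},\quad \operatorname{cov}(A^a,B^{bce})=\alpha_{abce},\quad \operatorname{cov}(B^{ab},B^{ce})=\alpha_{abce}+S_{ab,ce},$$
$$\begin{aligned}
\sqrt n\operatorname{cum}(A^a,A^b,A^c)&=K_{abc}:=\alpha_{abc}+\Gamma_{abc},\\
\sqrt n\operatorname{cum}(A^a,A^b,B^{ce})&=\alpha_{abce}+S_{ab,ce}+N_{ab,ce},\\
n\operatorname{cum}(A^a,A^b,A^c,A^e)&=K_{abce}:=\alpha_{abce}+[3]S_{ab,ce}+[6]N_{ab,ce}+\gamma_4^2\tau_{abce}.
\end{aligned}$$
*Here $[3]$ and $[6]$ denote sums over the unordered and ordered splittings into two pairs.*

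*Proof. Step 1: white noise.* Take $U=U^0$. A block of size $m$ contributes $\gamma_mT^{1-m/2}$ if its signed frequencies sum to zero modulo $T$, and contributes zero otherwise. A diagram therefore carries a factor $T^{-\kappa}$, where $\kappa=\sum(m/2-1)$ is an integer. The diagrams with $\kappa=0$ give the cumulants for independent exponential $X_j$. This proves the claim about means for $U^0$.

With two frequency vertices, a diagram with $\kappa\ge1$ is $\prec1$ unless $\kappa=1$ and all its constraints hold identically. In that case it has one block $(j,-j,l,-l)$, and its other blocks are conjugate pairs. For $X^i$ there are $i\cdot i!=E_0(X^iY)$ choices of legs. So, for polynomials $P$ and $\tilde P$, up to an error $\prec 1/n$,
$$\frac1n\operatorname{cov}\Big\{\sum w_jP(X_j),\sum\tilde w_j\tilde P(X_j)\Big\}=\overline{w\tilde w}\operatorname{cov}_0(P,\tilde P)+\tfrac12\gamma_4\,\overline w\,\overline{\tilde w}\,E_0(PY)E_0(\tilde PY).$$
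Since $E_0Y^2=1$, $E_0Y^3=2$ and $E_0Y^4=9$, this gives all the stated covariances.

Next put $\mathcal Q(w)=\sum w_jX_j=\frac12\sum_{s,t}\widehat w(s-t)\varepsilon_s\varepsilon_t$, and regard each such form as an edge between time vertices. A score loop contributes a factor $\prec1/n$, so diagrams containing one are $\prec1$.

For three edges, the remaining graphs are a triangle, a triple edge, and a double edge with a $w$-loop. In this order they give
$$\frac1n\operatorname{cum}\{\mathcal Q(h^a),\mathcal Q(h^b),\mathcal Q(w)\}=2\,\overline{h^ah^bw}+\gamma_3^2\sum_t\widehat{h^a}\,\widehat{h^b}\,\widehat w+\gamma_4\delta_{ab}\overline w .$$
For four score edges, they are a four-cycle, two double edges sharing one vertex, a triangle with one edge doubled, and a quadruple edge. After division by $n$, these give
$$6m_{abce}+2\gamma_4[3]\delta_{ab}\delta_{ce}+2\gamma_3^2[6]\sum_t\widehat{h^a}\,\widehat{h^b}\,\widehat{h^ch^e}+\gamma_4^2\tau_{abce}.$$

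Write $Y^2-1=2Y+P(X)$, with $P(X)=X^2-4X+2$. It remains to evaluate the cumulant of two score sums, at frequencies $l_1,l_2$, with $\sum h_j^ch_j^eP(X_j)$. The diagrams with $\kappa=0$ give $4nm_{abce}$. Diagrams with a block consisting of two $j$-legs cancel or vanish. We may also exclude score loops and bridges.

In every remaining diagram, each of $l_1,l_2$ occurs in a nontrivial constraint. So the diagrams with $\kappa\ge2$ are $\prec1$. If $\kappa=1$, the block sizes are $(4,2,2)$ or $(3,3,2)$, and there are two independent constraints:

- If a pair joins $j$ to one score vertex, take its constraint and one involving the other score vertex.
- Otherwise, connectedness forces the sizes $(3,3,2)$, with $l_1=\pm l_2$. As there is no bridge, each triple contains one score leg, which gives a second constraint.

These diagrams have $O(n)$ frequency solutions, so they too are $\prec1$. This proves the lemma for $U^0$, with only the first term of (3.1).

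*Step 2: general $U$.* Diagrams without a bridge change by $\prec1$. Every diagram in the lemma has mass at most 4, so $\ell\le1$ by (A.4). Those with a bridge and $\ell=0$ are $\prec1$. If $\ell=1$, the part outside the large leaf has mass at most 2, and there are two cases.

Suppose that this part has a single auxiliary vertex. It is then a leaf with $v^0=0$, and one of its blocks has odd size at least three. Replace its edges one at a time and use $\sup|u_{jt}|=O(\delta)$. This gives $|v_j|\prec\delta\|\Delta_{j\cdot}\|_2$. Hence $\|v\|_2\prec\delta$, and the diagram is $\prec1$.

Otherwise it consists of a score loop, say $a$, joined to the large leaf through a score vertex $b$. The value is $\frac12\gamma_3\sum_{s,t}H^a_{ss}H^b_{st}v_t$, where $v$ is the vector of the large leaf, including its cumulant weights. By (A.3), we may replace $v$ by $v^0$ at a cost $\prec1$. Summed over the possible leaves, the constant value of $v^0$ is as follows, with errors $\prec1/n$:

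- For two score vertices $c,e$, it is $2\gamma_3T^{-1}\sum h^c_jh^e_j=\gamma_3\delta_{ce}$.
- For $B^{ce}$, use $Y^2=X^2-2X+1$. It is $(4-2)\gamma_3T^{-1}\sum h^c_jh^e_j=\gamma_3\delta_{ce}$.

Adding the term with $a$ and $b$ interchanged gives the second term of (3.1). It occurs once in $\operatorname{cum}(A^a,A^b,B^{ce})$, and once for each ordered splitting in the fourth cumulant. ∎

Lemmas 3 and 4 imply $\mathbf Z\prec1$. Also $\max_j|J_j|\prec1$, and hence $\max_j|\psi_j|\prec1$.

### A.3 The signed root

Put $\tilde B^{ab}=B^{ab}-\alpha_{abc}A^c$.

**Lemma 5.** *There is a vector $R=A+\delta R_1+\delta^2R_2+\delta^3R_3$ such that, with high probability, $W^*=|R|^2\{1+O(n^{-2+\epsilon})\}$. Each $R_i$ is a polynomial in $\mathbf Z$ with coefficients $\prec1$. Its monomials have degree congruent to $i+1$ modulo 2 and contain at most $i$ auxiliary factors. In the expansion $|R|^2=|A|^2+\delta W_1+\delta^2W_2+\cdots$,*
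$$\begin{aligned}
W_1={}&-\tilde B^{ab}A^aA^b-\tfrac13\alpha_{abc}A^aA^bA^c,\\
W_2={}&|\tilde BA|^2+\tfrac23B^{abc}A^aA^bA^c-\tfrac12\alpha_{abce}A^aA^bA^cA^e-2a_n|A|^2\\
&+\iota\big(2DD^{ab}A^aA^b-D^2|A|^2-2Dm_{abc}A^aA^bA^c\big).
\end{aligned}$$

*Proof.* Let $v$ be $\delta$ times the vector of auxiliary variables. For $2\le i\le5$, the tensor $\Psi_i=n^{-1}\sum_{j\le n}\psi_j^{\otimes i}$ is a polynomial in $v$ with bounded coefficients, and $\Psi_2=I$ at $v=0$.

The case $A=0$ is trivial. Otherwise, with high probability, the concave objective in (2.2) is negative on $|\xi|=3\delta|A|$ and zero at the origin. Its maximum therefore lies inside this sphere. Taylor's formula gives
$$W^*=n\,\mathcal F\{(1-a_n/n)\delta A,\,v\}+O(n^{-2+\epsilon}|A|^2), \tag{A.5}$$
where $\mathcal F(u,v)$ is the local maximum near zero of
$$2\xi'u+2\sum_{i=2}^5(-1)^{i-1}\Psi_i[\xi^{\otimes i}]/i .$$
By the implicit function theorem, $\mathcal F$ is analytic near zero, uniformly in $n$. It can be written as $u'\mathcal M(u,v)u$, with $\mathcal M$ symmetric and analytic and $\mathcal M(0,0)=I$.

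Let $R$ be the expansion of $(1-a_n\delta^2)\mathcal M^{1/2}A$ through order $\delta^3$, with $\mathcal M$ evaluated at the arguments in (A.5). It has the stated structure. Finally,
$$\Psi_2^{ab}=\delta_{ab}+\delta B^{ab}+\iota\delta^2(D^2\delta_{ab}-2DD^{ab}),\qquad \Psi_3^{abc}=\alpha_{abc}+\delta(B^{abc}-3\iota Dm_{abc})+\cdots .$$
The local maximum of $2\xi'A-|\xi|^2+\delta P_1(\xi)+\delta^2P_2(\xi)$ is $|A|^2+\delta P_1(A)+\delta^2\{P_2(A)+\frac14|\nabla P_1(A)|^2\}+\cdots$. This gives $W_1$ and $W_2$. ∎

### A.4 The characteristic function

The next proof uses the method of cumulants (Saulis and Statulevičius, 1991).

**Lemma 6.** *There are polynomials $p_1,p_2,p_3$ with coefficients $\prec1$, where $p_1,p_3$ are odd and $p_2$ is even, with the following property. For all small $\eta>0$ and $|\mathbf t|\le n^{\eta/4}$,*
$$Ee^{\mathrm i\mathbf t'R}=e^{-|\mathbf t|^2/2}\Big\{1+\sum_{i=1}^3\delta^ip_i(\mathrm i\mathbf t)\Big\}+O(n^{-2+C\eta}).$$

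*Proof.* Expand $e^{\mathrm i\mathbf t'(R-A)}$ through order $\delta^3$. The remainder contributes $O(n^{-2+C\eta})$. It remains to evaluate $E(Pe^{\mathrm i\mathbf t'A})$ for finitely many monomials $P$ in $\mathbf Z$.

Truncate the innovations at $n^\eta$ and recentre them. This changes each $J_j$, and hence $\mathbf Z$, by $\prec n^{-K}$ for every $K$. Let $\vartheta=\mathbf t/|\mathbf t|$. As formal power series in $z$,
$$\sum_i\frac{z^i}{i!}E\{P(\vartheta'A)^i\}=e^{\mathcal K_\emptyset(z)}\sum_\pi\prod_{\mathsf b\in\pi}\mathcal K_{\mathsf b}(z). \tag{A.6}$$
Here $\pi$ ranges over partitions of the factors of $P$. The coefficient of $z^i/i!$ in $\mathcal K_{\mathsf b}$ is the joint cumulant of the factors in $\mathsf b$ and $i$ copies of $\vartheta'A$.

Put $M=\lfloor n^\eta/4\rfloor$, and cut each series $\mathcal K$ at degree $2M$. By Lemma 3(b), the right side of (A.6) becomes an entire function bounded by $e^{CM}$ on $|z|\le\sqrt M$. Its Taylor coefficients through degree $2M$ are unchanged. Cauchy's inequality bounds the $i$th coefficient by $e^{CM}M^{-i/2}$. For $P=1$, this gives $E(\vartheta'A)^{2M}\le(2M)!\,e^{CM}M^{-M}$.

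Hence $E(Pe^{\mathrm i\mathbf t'A})$ and the entire function at $z=\mathrm i|\mathbf t|$ are both within $(C|\mathbf t|/\sqrt M)^M$ of their common Taylor polynomial of degree $M-1$. This error is smaller than every power of $n$. By Lemma 3(b) again, we can cut the series at a fixed degree with error $O(n^{-3})$. We can then undo the truncation of the innovations.

A monomial with $r_2$ auxiliary factors has a prefactor at most $\delta^{r_2}$. So Lemma 3(a) makes every term containing an irregular part $O(n^{-2+C\eta})$.

Expand what remains about the Gaussian terms. Means have order $\delta$, the matrix $\operatorname{Var}A-I$ has order $\delta^2$, and regular cumulants of order $r\ge3$ have order $\delta^{r-2}$. In each case the power of $\delta$ has the parity of the number of variables. By Lemma 5, the same is true of the total degree of $\delta^i\mathbf t'R_i$ in $(\mathbf t,\mathbf Z)$. Gaussian pairings preserve parity, so $p_i$ has the parity of $i$. ∎

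For large arguments we use splitting and integration by parts, as in Bally and Caramellino (2016).

**Lemma 7.** *For all $\eta,K>0$, we have $\sup_{|\mathbf t|\ge n^{\eta/4}}|Ee^{\mathrm i\mathbf t'R}|=O(n^{-K})$.*

*Proof.* Let $H=\vartheta_aH^a$, and let $H^0$ be its white-noise version. Then $\|H\|\prec1$, $\|H-H^0\|_{HS}\prec1$ and $\|H^0\|_{HS}^2=2n$. By (A.3), the squares of the off-diagonal entries of $H$ in $[1,T]^2$ sum to at least $n$ for large $n$. Averaging over subsets gives a set $\mathcal S\subset[1,T]$ with $\sum_{s\in\mathcal S,t\notin\mathcal S}H_{st}^2\ge n/4$.

By (C2), we can write $\varepsilon_s=\chi_s\varepsilon^{(1)}_s+(1-\chi_s)\varepsilon^{(2)}_s$ with independent components. Here $\chi_s$ is Bernoulli with mean $p_0>0$. The density $\rho$ of $\varepsilon_s^{(1)}$ is a translated and rescaled multiple of $\exp\{-1/(1-u^2)\}1\{|u|<1\}$. The function $\varpi=-\rho'/\rho$ and its derivatives have all moments under $\rho$.

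For $s\in\mathcal S$, put
$$x_s=\sum_{t\notin\mathcal S}H_{st}\varepsilon_t,\qquad v_s=\delta\chi_sx_s,\qquad \mathcal D=\sum_{s\in\mathcal S}v_s\frac{\partial}{\partial\varepsilon_s^{(1)}} .$$
The vector $v$ does not depend on the differentiated variables, and $\|v\|_2\prec1$. Thus $\mathcal DJ=Uv$ has $\ell^2$ norm $\prec1$, and $\mathcal D^2J=0$. By Cauchy–Schwarz, $\mathcal D^m\mathbf Z\prec1$ for every $m$. Moreover,
$$\mathcal D(\vartheta'A)=\frac1n\sum_{s\in\mathcal S}\chi_sx_s^2+\frac1n\sum_{s,t\in\mathcal S}\chi_sx_sH_{st}\varepsilon_t .$$

The quadratic form $\sum x_s^2$ has mean at least $n/4$ and fluctuation $\prec\sqrt n$. Conditioning on $x$ shows that $\sum(\chi_s-p_0)x_s^2\prec\sqrt n$. In the second sum, write $\chi_s=p_0+(\chi_s-p_0)$. The linear and bilinear bounds, together with (A.3), show that this sum is $\prec\sqrt n$. Therefore $\Xi=\mathcal D(\vartheta'R)\ge p_0/8$ with high probability, and $\mathcal D^m\Xi\prec1$ for every $m$.

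Integration by parts gives $E\mathcal DG=E(\Upsilon G)$, where $\Upsilon=\sum v_s\varpi(\varepsilon_s^{(1)})$. Given $v$, this is a centred linear form, so $\Upsilon\prec1$. For $m\ge1$, we have $\mathcal D^m\Upsilon=\sum v_s^{m+1}\varpi^{(m)}(\varepsilon_s^{(1)})\prec1$.

Let $G_0$ be a smooth cutoff of $\Xi$, equal to 0 below $p_0/16$ and to 1 above $p_0/8$. Put $G_{m+1}=(\Upsilon-\mathcal D)(G_m/\Xi)$. Then $G_m\prec1$ and
$$E(G_0e^{\mathrm i\mathbf t'R})=(\mathrm i|\mathbf t|)^{-m}E(G_me^{\mathrm i\mathbf t'R}).$$
Since $G_0=1$ with high probability, taking $m$ large proves the lemma. ∎

### A.5 Proof of Theorem 1

*Validity of the expansion.* Let $\varphi_n=\{1+\sum\delta^ip_i(-\partial)\}\varphi$, where $\varphi$ is the standard normal density on $\mathbb R^k$. Add to $R$ an independent $N(0,n^{-6}I)$ vector. By Lemmas 6 and 7 and Fourier inversion, the sum has a density uniformly within $O(n^{-2+C\eta})$ of $\varphi_n$.

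Since $R\prec1$, only balls of radius at most $n^\eta$ matter. The added noise and the error in Lemma 5 change a radius by $O(n^{-2+C\eta})$ with high probability. The odd terms of $\varphi_n$ integrate to zero over centred balls. As $\eta$ is arbitrary,
$$P(W^*\le x)=F_k(x)+\frac1n\int_{|u|^2\le x}p_2(-\partial)\varphi(u)\,du+O(n^{-2+\epsilon}). \tag{A.7}$$

*The coefficient.* For $f(u)=e^{\mathrm i\mathbf t'u}$, the proof of Lemma 6 obtains $\int f\,p_2(-\partial)\varphi$ as follows. Expand $f(R)$ about $A$, integrate against the formal Edgeworth series of $\mathbf Z$, and take the coefficient of $\delta^2$. By Fourier inversion, the same rule holds for $f(u)=e^{\lambda|u|^2}$ with $\lambda<0$.

The result is a polynomial in $\mu=\sqrt nEA$, in $\sqrt nEB^{ab}$, in $\Sigma=n(\operatorname{Var}A-I)$, and in the other arrays of Lemma 4. All of these are $\prec1$. The errors in those other arrays therefore affect (A.7) only by $\prec n^{-2}$.

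For arrays with three and four indices, write
$$\langle\alpha,K\rangle=\alpha_{abc}K_{abc},\qquad(\alpha,K)=\alpha_{aac}K_{bbc},\qquad\{S\}=S_{aa,bb}+2S_{ab,ab}.$$
To this accuracy $\tilde B$ is uncorrelated with $A$, and
$$\begin{aligned}
V_{ab,ce}&:=\operatorname{cov}(\tilde B^{ab},\tilde B^{ce})=\alpha_{abce}+S_{ab,ce}-\alpha_{abi}\alpha_{cei},\\
\tilde K_{ab,ce}&:=\sqrt n\operatorname{cum}(A^a,A^b,\tilde B^{ce})=V_{ab,ce}+N_{ab,ce}-\Gamma_{abi}\alpha_{cei}.
\end{aligned}$$

Put $z=(1-2\lambda)^{-1}$ and $y=z-1$, so that $\lambda z=y/2$. The function $e^{\lambda|u|^2}\varphi(u)$ is $z^{k/2}$ times the $N(0,zI)$ density. By the Gaussian moment formula, the required coefficient is $z^{k/2}(T_1+T_2+T_3)$, with the following three parts.

The second Edgeworth term of $A$ gives
$$T_1=\tfrac y2(\Sigma_{aa}+|\mu|^2)+y^2\big(\tfrac18K_{aabb}+\tfrac12\mu_aK_{abb}\big)+y^3\big(\tfrac18(K,K)+\tfrac1{12}\langle K,K\rangle\big).$$
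The term $\lambda W_1$, integrated against the first Edgeworth term, gives
$$\begin{aligned}T_2={}&-\tfrac y2\big(\sqrt nEB^{aa}-\mu_a\alpha_{abb}\big)-\tfrac y2\tilde K_{ab,ab}-\tfrac{y^2}4\{\tilde K\}\\&-\tfrac{yz}2\mu_a\alpha_{abb}-\tfrac{yz^2}6\langle\alpha,K\rangle-\tfrac{y^2z}4(\alpha,K).\end{aligned}$$
The terms $\lambda W_2+\frac12\lambda^2W_1^2$, integrated against the Gaussian term, give
$$\begin{aligned}T_3={}&\tfrac y2V_{ab,ab}+\tfrac{yz}4\alpha_{aabb}+\tfrac{yk}2\big(\iota(1+\tfrac12\gamma_4)-2a_n\big)\\&+\tfrac{y^2}8\{V\}+y^2z\big(\tfrac18(\alpha,\alpha)+\tfrac1{12}\langle\alpha,\alpha\rangle\big).\end{aligned}$$
Now substitute
$$\begin{aligned}
\Sigma_{aa}+|\mu|^2-\sqrt nEB^{aa}&=\Lambda,\\
K_{aabb}&=\alpha_{aabb}+\{S\}+2\{N\}+\gamma_4^2\tau_{aabb},\\
\{V\}&=3\alpha_{aabb}+\{S\}-(\alpha,\alpha)-2\langle\alpha,\alpha\rangle,\\
\{\tilde K\}&=\{V\}+\{N\}-(\alpha,\Gamma)-2\langle\alpha,\Gamma\rangle .
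\end{aligned}$$
The coefficients of $y$, $y^2$ and $y^3$ in $2(T_1+T_2+T_3)$ become
$$\begin{aligned}
&\Lambda+\tfrac12\alpha_{aabb}-\tfrac13\langle\alpha,\alpha\rangle+\tfrac23\langle\alpha,\Gamma\rangle-N_{ab,ab}+\iota k(1+\tfrac12\gamma_4)-2ka_n,\\
&\tfrac14\gamma_4^2\tau_{aabb}+\mu_a\Gamma_{abb}+\tfrac13\langle\alpha,\Gamma\rangle,\\
&\tfrac14(\Gamma,\Gamma)+\tfrac16\langle\Gamma,\Gamma\rangle .
\end{aligned}$$
These are $b_1-2ka_n$, $b_2$ and $b_3$. The function $z^{k/2+i}$ is the Laplace transform of $\chi^2_{k+2i}$. Inverting with $F_{k+2}-F_k=-2f_{k+2}$ and $f_{k+2}(x)=xf_k(x)/k$ proves (3.3).

*Orders of magnitude.* The $d$ coordinate of $s_j$ is $2\log(T/j)+O(1)$, and the other coordinates are bounded. Also $\sum_{j\le n}2j^{-1}\log(T/j)=\log^2n+O(\log n)$. So (A.2) gives the formula for $\mu$.

The first term of (3.2) contributes $|\mu|^2+O(\log^2n)$ to $\Lambda$. By Lemma 1, $\|UU^*-I\|_{HS}^2+\|UU'\|_{HS}^2=O(\log n)$, so the next two terms contribute $O(\log^3n)$. The last contributes $\frac14\gamma_4\sum_{a,t}(H^a_{tt})^2+O(1)$. This is also $O(\log^3n)$, because $H^a$ differs from its white-noise version by $O(\log^{3/2}n)$ in Hilbert–Schmidt norm.

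The arrays $m$, $\tau$ and $\nu$ are bounded, by (A.1), Parseval's identity and (A.3). This proves (3.4) and the bounds on $b_2$ and $b_3$. ∎

### A.6 Proof of Theorem 2

If $\gamma_3=\gamma_4=0$, then $Q_n=b_1/k$ is constant, and (i) follows from (3.3) by Taylor expansion.

For (ii), index the lags symmetrically about zero. Then $\widehat h(t)$ converges to the $t$th Fourier coefficient of $\mathcal I^{-1/2}s$. By Parseval's identity the convergence holds in $\ell^2$, so the arrays $\tau$ converge. In particular, $\tau_{aabb}=\sum_t|\widehat h(t)|^4$ has a positive limit. Hence $\liminf b_2>0$ if $\gamma_3=0$ and $\gamma_4\ne0$.

If $\gamma_3\ne0$, it suffices to show that the limit of $(\tau_{abc})$ is nonzero. For this we need a linear combination of the coordinates of $s$ whose Fourier coefficients satisfy $\sum_{t\ge1}c_t^3\ne0$.

When $d$ is a parameter, take $c_t=1/t$. In the ARMA model, the available sequences are spanned by the coefficients of $z^i/\Phi(z)$, $1\le i\le p$, and $z^i/\Theta(z)$, $1\le i\le q$. This space is closed under $(c_t)\mapsto(c_{t+1})$ and contains a sequence with $c_1=1$. The sums of cubes of that sequence and of its shift differ by 1, so one of them is nonzero. Thus $\liminf b_3>0$.

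By (3.3), a factor with $|c-1|>n^{-3/4}$ gives an error at least a constant multiple of $n^{-3/4}$. For the other factors, uniformly in $x$,
$$P(W^*\le cx)-F_k(x)=\frac{xf_k(x)}n\{n(c-1)+2a_n-Q_n(x)\}+O(n^{-3/2}).$$
The choice of $c$ affects only the constant term of the quadratic in braces. All norms on quadratics modulo constants are equivalent, so $\mathcal E_n\asymp(|b_2|+b_3)/n$. ∎

### A.7 Proof of Theorem 3

At the true parameter, $\hat\varepsilon_t=\varepsilon_t+(\mathsf M\varepsilon)_t$ with $\mathsf M=2\operatorname{Re}(U^{0*}\Delta)-\Pi$. Here $\Pi$ projects onto the one or two omitted frequencies. Thus $\|\mathsf M\|_{tr}\prec1$ and $\|\mathsf M\varepsilon\|_2\prec1$.

The singular value decomposition and the bound for linear forms give
$$\sum_{t=1}^T(\varepsilon_t^{r-1}-E\varepsilon_1^{r-1})(\mathsf M\varepsilon)_t\prec1 .$$
Since also $\sum\hat\varepsilon_t=0$, we obtain for $r=2,3,4$
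$$\frac1T\sum\hat\varepsilon_t^r-\frac1T\sum\big(\varepsilon_t^r-r\varepsilon_tE\varepsilon_1^{r-1}\big)\prec\frac1n .$$
The function $Q_n(x)$ is a polynomial in $\gamma_3,\gamma_4$ with coefficients $\prec1$. Hence, with high probability,
$$\hat Q=Q_n(x)+\delta G+O(n^{-1+\epsilon}),\qquad G=T^{-1/2}\sum_{t=1}^T\varrho(\varepsilon_t),$$
where $\varrho$ is a centred polynomial with coefficients $\prec1$.

First let $a_n$ be nonrandom, and put $\tilde R=R-\frac12\delta^3GA$. With high probability, the event $\beta\in\mathcal C$ has the form
$$|\tilde R|^2\{1+O(n^{-2+\epsilon})\}\le x\big[1+\{Q_n(x)-2a_n\}/n\big]. \tag{A.8}$$
We show that $\tilde R$ has the same expansion as $R$. Lemma 7 applies unchanged, because $\mathcal D^mG\prec1$. For Lemma 6, it suffices to prove
$$E\{Gf(A)\}=O(n^{-1/2+C\eta}),\qquad f(A)=\mathbf t'A\,e^{\mathrm i\mathbf t'A}.$$

Let $A_{(s)}$ be $A$ with $\varepsilon_s$ set to zero, and put $x_s^a=\sum_{t\ne s}H^a_{st}\varepsilon_t\prec1$. Then $A^a-A^a_{(s)}=\delta(\varepsilon_sx_s^a+\frac12H^a_{ss}\varepsilon_s^2)$. Expand about $A_{(s)}$, use its independence from $\varepsilon_s$, and then replace $A_{(s)}$ by $A$. This gives
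$$E\{\varrho(\varepsilon_s)f(A)\}=\delta\,E\{\varepsilon_1\varrho(\varepsilon_1)\}\,E\{x_s^a\partial_af(A)\}+O\Big\{n^{C\eta}\Big(\delta\sum_a|H^a_{ss}|+\delta^2\Big)\Big\}.$$
Sum over $1\le s\le T$, and use (A.3) together with $\sum_sx_s^a\prec\sqrt n$. This proves the required bound.

Thus (3.3) holds for $|\tilde R|^2$. Evaluating it at the threshold in (A.8) cancels the $1/n$ term and leaves $F_k(x)+O(n^{-2+\epsilon})$.

For the random level, put $a_n^0=\max\{1,Q_n(x)/2\}$. Then $a_n-a_n^0=O(n^{-1/2+\epsilon})$ with high probability. Formula (A.5) holds pathwise, so replacing $a_n^0$ by $a_n$ multiplies $W^*$ by
$$1-2(a_n-a_n^0)/n+O(n^{-2+\epsilon}).$$
It multiplies the threshold by the same factor, to the same accuracy. So (A.8) holds with $a_n^0$ in place of $a_n$, and the result follows. ∎
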